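# A Bernstein-type Bound on Shannon Entropy for Finitely Dependent Random Fields, and Its Critical Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the joint log-likelihood of a finitely dependent random field on a cube of $n$ sites in $\mathbb Z^d$, with values in a countable alphabet. Under a tail condition on the single-site distributions alone, it deviates from its mean by $n\epsilon$ with probability at most $2\exp(-cn\epsilon^{\max(d,2)})$ for $\epsilon\le1$. Thus the Bernstein-type bound for independent variables survives in the plane with no logarithmic loss. Stationary planar fields also satisfy a central limit theorem. Both statements fail in every dimension $d\ge3$. There the exponent $d$ is optimal, and we construct a stationary field on a finite alphabet whose log-likelihood fluctuates at surface order, up to logarithms.

## 1 Introduction

The rate at which a log-likelihood concentrates around the entropy controls the error of source coding and of many likelihood methods. For independent data the rate is given by a Bernstein-type bound. This paper determines what remains of that bound when nearby observations may depend on each other in an arbitrary way.

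Let $X=(X_v)_{v\in\mathbb Z^d}$ take values in a countable alphabet $\mathcal X$, and measure distances in the supremum norm. The field is *$m$-dependent* if $X_A$ and $X_B$ are independent whenever $\operatorname{dist}(A,B)>m$. It is *finitely dependent* if this holds for some integer $m\ge1$. For finite $A$, let $P(X_A)$ be the joint probability mass function evaluated at $X_A$, and put
$$I(A)=-\log P(X_A),\qquad H(A)=\mathbb E I(A).$$
Thus $H(A)$ is the Shannon entropy of $X_A$. Throughout, $[N]=\{1,\dots,N\}$, $V=[N]^d$ and $n=N^d$.

The asymptotic equipartition property says that $(I(V)-H(V))/n\to0$ in probability. For independent variables whose tails are no heavier than a power law, Zhao [1] proved the quantitative form
$$\mathbb P\big(|I(V)-H(V)|\ge n\epsilon\big)\le2\exp\Big(-\frac{n\epsilon^2}{c_1+c_2\epsilon}\Big).\tag{1}$$
Under the same tail condition we prove, for every finitely dependent field,
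$$\mathbb P\big(|I(V)-H(V)|\ge n\epsilon\big)\le2\exp\Big(-\frac{n\epsilon^D}{c_1+c_2\epsilon^{D-1}}\Big),\qquad D=\max(d,2).\tag{2}$$
We also show that $D$ cannot be lowered. In particular, **a bound of the form (1) holds for all stationary finitely dependent fields satisfying the tail condition if and only if $d\le2$.** The same dichotomy holds for the central limit theorem for $I(V)$ on the scale $\sqrt n$.

Earlier work covers other situations. Zhao [2] obtained bounds for independent variables on finite alphabets that are uniform in the distribution. In dimension one, central limit theorems for $I(V)$ are known under mixing conditions [3, 4]. In higher dimensions, Chazottes, Collet and Redig [5] treat Gibbs measures that satisfy a concentration inequality. Chazottes, Gallo and Takahashi [6] prove concentration of functions with bounded differences for fields that are coded from independent variables with a square-integrable coding volume. Under finite dependence alone, Janson's inequalities [7] apply to sums, and the bounded differences inequality of Zhang, Liu, Wang and Wang [8] has a variance factor of order $n^{3/2}$ on the planar grid.

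These tools do not give (2). The variable $I(V)$ is not a sum of local terms. It need not have bounded differences, because conditional probabilities can be arbitrarily small or zero. Moreover, a finitely dependent field need not be a local function of independent variables [9, 10].

Section 2 proves (2) and the planar central limit theorem. Section 3 proves optimality, first for general fields and then, up to logarithms, for a single stationary field.

## 2 Main Result

We impose the condition of [1] on each site separately. Stationarity is not assumed.

**Assumption 1.** There exist $0<r<1$ and $C_r<\infty$ such that
$$\sum_{x\in\mathcal X}\mathbb P(X_v=x)^{1-r}\le C_r\quad\text{for all }v.$$

The distribution enters our bounds only through
$$h=\frac{1+\log C_r}{r}\ge1.$$
On a finite alphabet one can always take $r=1/2$ and $h=2+\log|\mathcal X|$.

For disjoint finite sets write $I(A\mid B)=I(A\cup B)-I(B)\ge0$. If $A_1,\dots,A_k$ partition $A$ and $B_1,\dots,B_k\subset B$, then
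$$\mathbb E\exp\Big\{t\Big(I(A\mid B)-\sum_iI(A_i\mid B_i)\Big)\Big\}\le1,\qquad0\le t\le1.\tag{3}$$
This is the usual likelihood ratio bound. At $t=1$ the exponential equals $\prod_iP(X_{A_i}\mid X_{B_i})/P(X_A\mid X_B)$, and for each value of $X_B$ the numerator is a mass function on $\mathcal X^A$. Jensen's inequality gives smaller $t$.

We make two reductions. First, replace $X_v$ by a constant for $v\notin V$. Second, group the sites into blocks of side $m$, which gives a $1$-dependent field. For a block $A$, inequality (3) and the Cauchy–Schwarz and Hölder inequalities give
$$\mathbb Ee^{rI(A)/(2|A|)}\le\Big(\mathbb E\exp\Big\{\frac r{|A|}\sum_{v\in A}I(v)\Big\}\Big)^{1/2}\le C_r.$$
So grouping replaces $h$ by $2m^dh$ and $N$ by $\lceil N/m\rceil$.

In the propositions and proofs of this section we therefore take $m=1$. We write $\iota=I/h$ and $\bar Z=Z-\mathbb EZ$, and $C$ denotes constants depending only on $d$. Sets at distance at least two are called *separated*. The function $\iota$ is additive over separated sets.

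**Proposition 1.** *Let $\kappa=2^{-d-1}$ and $\eta=\iota(A\mid B)$, where $|A|\le s$. Then $\mathbb Ee^{t\eta}\le e^{ts}$ for $0\le t\le\kappa$. Consequently,*
$$\mathbb E\eta\le s,\qquad\|(\eta-s)_+\|_2\le C,\qquad\log\mathbb Ee^{t\bar\eta}\le s|t|\quad(|t|\le\kappa).$$

*Proof.* Jensen's inequality gives $\mathbb Ee^{\iota(v)}\le C_r^{1/(rh)}\le e$. Split $A$ into its $2^d$ residue classes modulo two. Within a class the variables are independent, so Hölder's inequality gives
$$\mathbb E\exp\Big(2\kappa\sum_{v\in A}\iota(v)\Big)\le e^{2\kappa s}.$$
By (3) and Cauchy–Schwarz, $\mathbb Ee^{\kappa\eta}\le e^{\kappa s}$. The remaining claims follow from Jensen's and Markov's inequalities and from $\eta\ge0$. ∎

The plane is the delicate case, because the side of a square has the same order as the square root of its area. Cutting a square repeatedly into quarters costs $CN$ in standard deviation at each of $\log_2N$ scales. The next proposition removes the logarithm. We approximate $\iota(V)$ at each scale in the manner of the Bethe approximation in statistical mechanics. The cost of passing from one scale to the next is controlled by a decrease of conditional entropy along lines, and these decreases telescope.

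**Proposition 2.** *If $d=2$, then $\operatorname{Var}\iota(V)\le CN^2$.*

*Proof.* **Step 1: approximation at each scale.** A *$j$-segment* is a horizontal or vertical run $e$ of $2^j-1$ sites, with its direction regarded as part of the data. Let $e^*$ be the union of the two squares of side $2^j-1$ that flank $e$, and put
$$\phi(e)=\iota(e\mid e^*).$$
A $(j+1)$-segment consists of two $j$-segments $e',e''$ and a midpoint $o$.

Fix $z\in\mathbb Z^2$, and let $\Gamma_j$ be the union of the horizontal and vertical lines through $z+2^j\mathbb Z^2$. Its *faces* are the squares of side $2^j-1$ between the lines. Its *edges* are the $j$-segments between consecutive crossings. Define
$$\Phi_j=\sum_{\text{faces }F}\iota(F)+\sum_{\text{edges }e}\phi(e),\qquad\Delta_j=\iota(V)-\Phi_j.$$
The sums have finitely many nonzero terms, and $\Phi_0=0$.

We claim that $\Phi_{j+1}-\Phi_j$ is a sum of terms
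$$G=\iota(e\mid U)-\phi(e')-\phi(e''),\qquad(e')^*\cup(e'')^*\subset U\subset e^*.\tag{4}$$
There is one term for each edge $e$ of $\Gamma_{j+1}$, with $U=e^*$. There is also one for each face $F$ of $\Gamma_{j+1}$, with $e$ its horizontal midline and $U=F\setminus e$. To check the latter, note that $F\setminus e$ consists of two separated rectangles. Each rectangle consists of two faces $F_1,F_2$ of $\Gamma_j$ and the edge $f$ between them, so its information is $\iota(F_1)+\iota(F_2)+\phi(f)$. These contributions cancel in $\Phi_{j+1}-\Phi_j$, leaving (4).

Let $\mathcal G_j$ be the family of terms (4) for which $e$ meets $V$. All other terms vanish. By (3), $\mathbb Ee^{G-\iota(o)}\le1$, and so $\mathbb EG_+\le2$. Since conditioning reduces entropy, $\mathbb E\iota(e\mid U)\ge\mathbb E\phi(e)$. Hence
$$\mathbb E|G|=2\mathbb EG_+-\mathbb EG\le4+\delta(e),\qquad\delta(e):=\mathbb E[\phi(e')+\phi(e'')-\phi(e)].\tag{5}$$

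**Step 2: a covariance bound.** We show that for $G\in\mathcal G_j$ and $i\in\{j,j+1\}$,
$$|\operatorname{Cov}(G,\Delta_i)|\le C2^j(\mathbb E|G|+1).\tag{6}$$
The variable $G$ depends only on the rectangle $B=e\cup e^*$. Let $T$ be the set of sites at distance one from $B$, and let $O$ be the set at distance at least two. Every finite set $A$ satisfies
$$\iota(A)=\iota(A\cap O)+\iota(A\cap B)+\iota(A\cap T\mid A\setminus T).$$
Subtracting two such identities gives
$$\iota(A\mid A')=\iota(A\cap O\mid A'\cap O)+\iota(A\cap B\mid A'\cap B)+\eta-\eta',$$
where $\eta$ and $\eta'$ are conditional informations of subsets of $T$. Apply this to each term of
$$\Delta_i=\iota(V\cap\Gamma_i\mid V\setminus\Gamma_i)-\sum_{\text{edges }f\text{ of }\Gamma_i}\iota(f\mid f^*).$$
At most $C$ of these terms involve a site of $B\cup T$. Also, $|T|$ and $|\Gamma_i\cap B|$ are at most $s=C2^j$. So $\Delta_i$ is a function of $X_O$ plus a signed sum of at most $C$ variables $\eta$ to which Proposition 1 applies with this $s$.

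The function of $X_O$ is independent of $G$. For each $\eta$, write $\eta=\min(\eta,s)+(\eta-s)_+$ to obtain
$$|\operatorname{Cov}(G,\eta)|\le2s\,\mathbb E|G|+C\|G\|_2.$$
Proposition 1 gives $\|G\|_2\le C2^j$, and (6) follows.

**Step 3: averaging over the grid.** Choose $J$ with $4N\le2^J<8N$, and take $z$ uniform modulo $2^J$. With probability at least $9/16$, the square $V$ lies in one face of $\Gamma_J$, so that $\Delta_J=0$. For such $z$ and $0\le k<J$, inequality (6) gives
$$\operatorname{Var}\Delta_k=\sum_{j=k}^{J-1}\operatorname{Cov}(\Phi_{j+1}-\Phi_j,\ \Delta_j+\Delta_{j+1})\le C\sum_{j=k}^{J-1}2^j\sum_{G\in\mathcal G_j}(\mathbb E|G|+1).\tag{7}$$

A given $(j+1)$-segment is an edge of $\Gamma_{j+1}$ with probability $4^{-j-1}$. It is the horizontal midline of a face with at most that probability. By (5), the average over all $z$ of the nonnegative double sum in (7) is at most
$$\sum_{j=k}^{J-1}2^{-j-1}\sum_e(\delta(e)+5).$$
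Here $e$ ranges over the $(j+1)$-segments that meet $V$, of which there are at most $2N(N+2^{j+1})$. Put
$$a_j=2^{-j}\sum_{\text{all }j\text{-segments }e}\mathbb E\phi(e)\ge0,\qquad a_0=0.$$
Every nonempty $j$-segment is a half of exactly two $(j+1)$-segments. Therefore
$$2^{-j-1}\sum_e\delta(e)=a_j-a_{j+1}.$$
It follows that for each $k<J$ there is a choice of $z$ with
$$\operatorname{Var}\Delta_k\le C\big(a_k-a_J+10\cdot2^{-k}N^2+10NJ\big).\tag{8}$$
Taking $k=0$ proves the proposition. ∎

We can now state the bound in all dimensions.

**Theorem 1 (Main result).** *Let $X$ be $m$-dependent and satisfy Assumption 1. Put $D=\max(d,2)$ and $\beta=\max(d/2,d-1)$. There are constants $c,C>0$, depending only on $d$ and $m$, such that $\operatorname{Var}I(V)\le Ch^2N^{2\beta}$ and*
$$\log\mathbb Ee^{\lambda(I(V)-H(V))}\le Cn|h\lambda|^{D/(D-1)}\quad\text{for }|\lambda|\le c/h.$$
*For every $\epsilon>0$,*
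$$\mathbb P\big(|I(V)-H(V)|\ge n\epsilon\big)\le2\exp\Big(-\frac{c\,n\epsilon^D}{h^D+h\epsilon^{D-1}}\Big).\tag{9}$$

*Proof.* Write $Z_j=2^{-j\beta}\bar\iota(Q)$, where $Q$ is any cube of side $2^j-1$. All estimates will be uniform in $Q$, and $Z_0=0$. Removing the $d$ middle hyperplanes of a cube gives
$$Z_{j+1}=2^{-\beta}\sum_{i=1}^{2^d}Z_j^{(i)}+2^{-(j+1)\beta}\bar\eta.\tag{10}$$
The $Z_j^{(i)}$ are independent, and Proposition 1 applies to $\eta$ with $s=d2^{(j+1)(d-1)}$. Thus $v_j=\sup_Q\|Z_j\|_2$ satisfies
$$v_{j+1}\le2^{d/2-\beta}v_j+C2^{j(d-1-\beta)}.$$
For $d=1$ the last term is summable, and for $d\ge3$ the recursion is a contraction. For $d=2$ we use Proposition 2 instead. In all cases $v_j\le v$ for a constant $v=v(d)\ge1$. This proves the variance bound, since the field is constant outside $V$.

Set $\lambda_1=\min\{\kappa/10,\ 1/(20v),\ 1/(250d)\}$. We prove by induction that
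$$\log\mathbb Ee^{\pm\lambda_1Z_j}\le0.1.$$
For real $x$ and $0\le t\le1$,
$$e^{tx}\le1+tx+\tfrac12t^2x^2+t^3(e^x-1-x).$$
For $x\le0$ this holds without the last term, and for $x\ge0$ it follows from the power series. The induction hypothesis therefore gives
$$\log\mathbb Ee^{\pm t\lambda_1Z_j}\le\tfrac12t^2\lambda_1^2v^2+0.106\,t^3.\tag{11}$$
Apply Hölder's inequality to (10), with exponents $10/9$ and $10$, and use (11) with $t=2^{-\beta}/0.9<1$. Since $2^{d-2\beta}\le1$ and $2^{d-3\beta}\le2^{-1/2}$,
$$\log\mathbb Ee^{\pm\lambda_1Z_{j+1}}\le0.9\cdot2^d\big(\tfrac12t^2\lambda_1^2v^2+0.106\,t^3\big)+d\lambda_1\le\lambda_1^2v^2+0.093+d\lambda_1\le0.1.$$
This completes the induction. By (11), a cube $Q$ of side $L-1$, with $L$ a power of two, satisfies
$$\log\mathbb Ee^{\lambda\bar\iota(Q)}\le C\lambda^2L^{2\beta}\quad\text{whenever }|\lambda|L^\beta\le\lambda_1.\tag{12}$$

Now let $0<|\lambda|\le\lambda_1/2$. Let $L$ be the largest power of two with $L\le2N$ and $2|\lambda|L^\beta\le\lambda_1$. Remove from $V$ the sites that have a coordinate divisible by $L$. If $L>N$ there are none. Otherwise, by maximality of $L$, their number is at most $dn/L\le Cn|\lambda|^{1/\beta}$. The remaining sites lie in at most $(3N/L)^d$ separated cubes of side $L-1$. Cauchy–Schwarz, (12) and Proposition 1 give
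$$\log\mathbb Ee^{\lambda\bar\iota(V)}\le Cn\lambda^2L^{2\beta-d}+Cn|\lambda|^{1+1/\beta}\le Cn|\lambda|^{d/\beta}.$$
Since $d/\beta=D/(D-1)$, this is the required bound on the moment generating function.

Finally, apply Markov's inequality to $e^{\lambda\bar\iota(V)}$ with $\lambda=\pm c'\min\{(\epsilon/h)^{D-1},1\}$, where $c'$ is a small constant. Each tail is at most $\exp(-cn\min\{(\epsilon/h)^D,\epsilon/h\})$, which implies (9). ∎

For finite alphabets and $d\le2$, the variance term in (9) is of order $(\log|\mathcal X|)^2$. This is the order that [2] shows to be optimal already for independent variables.

The estimate (8) also identifies the limiting distribution in the plane.

**Theorem 2.** *Let $X$ be a stationary finitely dependent field on $\mathbb Z^2$ satisfying Assumption 1. Then $\sigma^2=\lim_N\operatorname{Var}I(V)/n$ exists in $[0,\infty)$, and $(I(V)-H(V))/\sqrt n$ converges in distribution to the centered normal law with variance $\sigma^2$.*

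*Proof.* After the two reductions, the field is a sitewise function of a stationary $1$-dependent field and agrees with it on $[N-1]^2$. For that stationary field, let $\gamma_1$ be the infimum of $\mathbb E\iota(A\mid B)/|A|$ over horizontal runs $A$ and finite sets $B$ disjoint from the line containing $A$. Define $\gamma_2$ in the same way for vertical runs.

In the reduced field, every horizontal segment satisfies $\mathbb E\phi(e)\ge\gamma_1|e\cap[N-1]^2|$, and likewise for vertical segments. Hence
$$\liminf_Na_J/N^2\ge\gamma_1+\gamma_2.$$
In the stationary field, $2^{-k}\mathbb E\phi(e)\to\gamma_1$ for horizontal $k$-segments as $k\to\infty$. To see this, fix a nearly optimal pair $(A,B)$ and cut $e$ into translates of $A$ and a bounded remainder. For all but boundedly many pieces, the corresponding translate of $B$ lies in $e^*$, so subadditivity of conditional entropy gives the limit. The vertical case is the same. For fixed $k$ only $O(N)$ terms of $a_k$ are affected by the boundary. Therefore
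$$\lim_k\lim_Na_k/N^2=\gamma_1+\gamma_2.$$
With the shifts chosen in (8), we obtain
$$\lim_{k\to\infty}\limsup_{N\to\infty}N^{-2}\operatorname{Var}(\iota(V)-\Phi_k)=0.\tag{13}$$

For fixed $k$, group each face in $\Phi_k$ with its left and bottom edges. Apart from boundary terms of total variance $O(N)$, this writes $\Phi_k$ as the sum, over a rectangle, of a stationary finitely dependent field with finite moments of all orders. The law of that field does not depend on $z$.

By the central limit theorem for such sums [11], $\bar\Phi_k/N$ is asymptotically normal, and its variance converges to that of the limit, say $\sigma_k^2$. By (13), the sequence $\sigma_k$ is Cauchy and both conclusions pass to $\bar\iota(V)/N$. ∎

*Remark.* Theorem 2 extends the second-order term in Strassen's source coding theorem [12] to these planar fields. Let $M_\delta$ be the smallest size of a set containing $X_V$ with probability at least $1-\delta$, where $0<\delta<1$. The set $\{I(V)\le t\}$ has at most $e^t$ elements, and any set of size $M$ has probability at most $\mathbb P(I(V)\le\log M+u)+e^{-u}$. Hence
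$$\log M_\delta=H(V)+\sigma z_{1-\delta}\sqrt n+o(\sqrt n),$$
where $z_{1-\delta}$ is the standard normal quantile.

## 3 Determining the Exponent in the Bound

We now show that the exponent $d$ in (9) is necessary. The idea is to hide $N^{d-1}$ random bits in a cube in such a way that, of two separated sets, at most one carries any information about them. Constants in this section depend only on $d$.

The first ingredient is a linear code. It combines expander codes [13], distance amplification [14] and the drawing of expanders in a cube, an idea that goes back to Kolmogorov and Barzdin [15]. We use two published results.

* For every $k$ and every $q\ge3$, there is a $q$-regular bipartite multigraph with $k$ vertices on each side whose second singular value is at most $2\sqrt{q-1}$ [16].
* Every permutation of $[N]^l$ can be carried out in at most $(2l-1)N$ rounds, each consisting of swaps along disjoint grid edges. This follows from the bounds for paths and Cartesian products in [17].

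**Proposition 3.** *Let $d\ge2$. There is $b=b(d)$ with the following property. For every $N\ge2$ there is a linear map*
$$\Psi_N:\mathbb F_2^{N^{d-1}}\to(\mathbb F_2^b)^{[N]^d}$$
*such that, for each $a\ne0$, the support of $\Psi_Na$ is connected and contains at least a fraction $1-4^{-d-1}$ of the sites.*

*Proof.* Take the graph above with $k=N^{d-1}$ and $q=4^{d+4}$. By the expander mixing lemma, the number $e(U,U')$ of edges between a left set $U$ and a right set $U'$ satisfies
$$\big|e(U,U')-q|U||U'|/k\big|\le2\sqrt{q|U||U'|}.\tag{14}$$
Label the edges by elements of $\mathbb F_q$. Require the labels at each vertex to form a word of a Reed–Solomon code of length $q$, dimension $3q/4$ and minimum distance greater than $q/4$. The admissible labelings have dimension at least $qk/2$ over $\mathbb F_q$. Identify $\mathbb F_2^k$ with a binary subspace of them.

Fix a nonzero labeling, and call a right vertex *active* if its word is nonzero. Let $U,U'$ be the sides of a connected component of the nonzero edges. Then $e(U,U')\ge\frac q4\max(|U|,|U'|)$, so (14) gives
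$$\min(|U|,|U'|)\ge(1/4-2/\sqrt q)k\ge k/5.$$
Applying (14) again, at most $20k/q\le4^{-d-1}k$ left vertices have no neighbor in $U'$. In particular, the right sides of any two components have a common neighbor. So the edges at active vertices form a connected graph that covers at least a fraction $1-4^{-d-1}$ of the left vertices.

Identify each side with $[N]^{d-1}$. Place the left vertex $x$ at $(x,1)$ and the right vertex $y$ at $(y,N)$. Decompose the graph into $q$ perfect matchings. Route each matching in $2dN$ rounds, and draw $2d$ consecutive rounds at each height. Every edge $xy$ becomes a lattice path from $(x,1)$ to $(y,N)$, and each site lies on at most $2d+1$ paths from each matching.

The *wire* of $xy$ is its path together with the column $\{x\}\times[N]$. Each site lies on at most $q(2d+2)$ wires. Give these wires disjoint groups of bits at that site, and write the entire word of $y$ at every site of the wire of $xy$. This defines $\Psi_N$, with $b=(2d+2)q^2\log_2q$. The support is the union of the wires at active vertices, which has both required properties. ∎

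Let $\mu_k$ be the law on $\mathbb F_2^k$ that has mass $1/2$ at zero and is uniform elsewhere. If $Y\sim\mu_k$ and $k\ge2$, then
$$-\log\mu_k(Y)\ \text{ equals its mean plus a fair sign times }\ \tfrac12\log(2^k-1)\ge k/6.\tag{15}$$

**Theorem 3.** *Let $d\ge2$. For every $N\ge2$ and $0<\epsilon\le2^{-d}/12$, there is a $1$-dependent field on the fixed alphabet $\mathbb F_2^b$ with*
$$\mathbb P\big(|I(V)-H(V)|\ge n\epsilon\big)\ge\exp(-Cn\epsilon^d).$$
*There is also such a field with $\operatorname{Var}I(V)\ge N^{2d-2}/36$.*

*Proof.* We use coset coding as in [18]. On a cube of side $L\ge2$, draw $Y\sim\mu_{L^{d-1}}$, and then draw $X$ uniformly from the solutions of $\Psi_L^{\mathsf T}x=Y$. The information of $X$ is $-\log\mu_{L^{d-1}}(Y)$ plus a constant.

The Fourier coefficient $\mathbb E(-1)^{\langle w,X\rangle}$ vanishes unless $w$ is in the range of $\Psi_L$. Suppose that $w,w'$ are nonzero and have separated supports. Then $w+w'$ has disconnected support and is outside the range. By linearity, so is at least one of $w,w'$. Hence
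$$\mathbb E(-1)^{\langle w+w',X\rangle}=0=\mathbb E(-1)^{\langle w,X\rangle}\,\mathbb E(-1)^{\langle w',X\rangle},$$
which proves $1$-dependence. Taking $L=N$ gives the variance claim.

For the tail, put $c_0=2^{-d}/6$ and $L=\min(N,\lfloor c_0/\epsilon\rfloor)$. Place independent copies of the field in $T=\lfloor N/L\rfloor^d$ disjoint subcubes of $V$, and put zero elsewhere. With probability $2^{1-T}$ all the signs in (15) agree. The deviation is then at least $TL^{d-1}/6\ge c_0n/L\ge n\epsilon$. Either $T=1$ or $T\le Cn\epsilon^d$, and the claim follows. ∎

These examples change with $N$. They leave open the possibility that each stationary field satisfies (1) with its own constants. To exclude this, we must hide bits at all scales while keeping the alphabet finite.

Shifting a periodic arrangement of cubes at random would destroy finite dependence, so we center the cubes on finitely dependent random sets. We use the theorem of Holroyd and Liggett [10] that $\mathbb Z$ has a stationary $1$-dependent proper $4$-coloring. The passage from colorings of paths to colorings and independent sets of other graphs follows known ideas; see [10, 19].

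**Proposition 4.** *There is $K=K(d)$ such that, for every $j\ge0$, there is a stationary $K2^j$-dependent random set $\mathcal N_j\subset\mathbb Z^d$ with two properties: its points are at mutual distance at least $2^j$, and every site is within distance $2^{j+1}$ of it.*

*Proof.* Start with $\mathcal N_0=\mathbb Z^d$. Given $\mathcal N_j$, put $L=2^j$ and join its points at distance less than $2L$. The degrees are at most $4^d$. Orient the edges lexicographically. Label $u\to v$ by the lexicographic rank of $v$ among the neighbors of $u$, together with that of $u$ among the neighbors of $v$.

For each label, the edges with that label divide $\mathcal N_j$ into directed paths, single points included. Color all these paths by independent copies of the Holroyd–Liggett coloring. The vector of colors at each point is a proper coloring with at most $q=4^{16^d}$ colors.

Given $\mathcal N_j$, the colors on sets at distance at least $2L$ are independent. Their conditional law on a set $A$ is a product over the runs of consecutive path vertices in $A$. It therefore depends only on $\mathcal N_j$ within distance $2L$ of $A$. So the colored set is $(K+4)L$-dependent.

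Go through the colors in order, selecting each point that has no previously selected neighbor. The selected set $\mathcal N_{j+1}$ is a maximal independent set, so it has the required spacing and covering radius. Membership in it is determined by the colored set within distance $2qL$. Thus it is $(K+4+4q)L$-dependent, and $K=4q+4$ closes the induction. ∎

**Theorem 4.** *For every $d\ge3$ there is a stationary finitely dependent field on $\mathbb Z^d$, with a finite alphabet, that has the following properties.*

*(i) For all sufficiently large $N$,*
$$\mathbb P\big(|I(V)-H(V)|\ge c(N/\log N)^{d-1}\big)\ge\tfrac12.$$

*(ii) For all sufficiently small $\epsilon>0$ and all $N\ge N_0(\epsilon)$,*
$$\mathbb P\big(|I(V)-H(V)|\ge n\epsilon\big)\ge\exp\big(-Cn\epsilon^d\log^{d(d-1)}(1/\epsilon)\big).$$

*In particular, $(I(V)-H(V))/\sqrt n$ is not tight, and (1) fails for every choice of $c_1,c_2$.*

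*Proof.* We build a hierarchy in which each level is stored in a much lower level, an idea reminiscent of Gács's self-simulation [20]. Only finitely many levels are observed.

**Step 1: construction.** Take sets $\mathcal N_0,\mathcal N_1,\dots$ with the laws in Proposition 4, *independently of one another*. Fix a power of two $S\ge4(K+16)$. For $j\ge j_0$, with $j_0$ chosen below, put
$$p(j)=\lfloor\log_2j\rfloor,\qquad N_j=S2^{j-p(j)-2},\qquad k_j=N_j^{d-1}\ge(2^j/j)^{d-1}.$$
Divide the cube $Q_j(u)=u+[-S2^j,S2^j)^d$ into *cells* of side $8\cdot2^{p(j)}$, indexed by $[N_j]^d$. Every cell contains a point of $\mathcal N_{p(j)}$. The lexicographically first one is its *representative*.

For each level $i\ge0$ and each site $s$, introduce an array $R_i(s)$ of $b$-bit registers. It has one register for each *address* $(j,t)$ with $j\ge j_0$, $p(j)=i$ and $t\in\{-S,\dots,S\}^d$. Thus $R_i(s)$ has at most $C2^i$ bits.

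For $u\in\mathcal N_j$, define $W_j(u)\in(\mathbb F_2^b)^{[N_j]^d}$ as follows. In the cell of $Q_j(u)$ with representative $s$, read the register of $R_{p(j)}(s)$ with address
$$\big(j,\lfloor(u-s)/2^j\rfloor\big),$$
where the floor is taken coordinatewise. By the spacing of $\mathcal N_j$, different pairs $(j,u)$ read disjoint registers.

Let $M_j(u)$ be a fixed binary encoding of
$$(\mathcal N_{j+1}-u)\cap[-2^{j+1},2^{j+1}]^d.$$
This set has at most $3^d$ points, so $Cj$ bits suffice. Since $d\ge3$, we can choose $j_0$ so that $R_j(u)$ and $M_j(u)$ together have at most $k_j/2$ bits for all $j\ge j_0$. Let $\ell_j\ge k_j/2$ be $k_j$ minus their total length. Take independent variables $Y_j(u)\sim\mu_{\ell_j}$, and let $\omega$ denote all the random sets and all these variables. Impose the equations
$$\Psi_{N_j}^{\mathsf T}W_j(u)=\big(R_j(u),M_j(u),Y_j(u)\big),\qquad j\ge j_0,\quad u\in\mathcal N_j.\tag{16}$$

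Each $\Psi_{N_j}^{\mathsf T}$ is onto, so any finite family of these equations can be solved in decreasing order of $j$. By compactness, the full system has a solution. The solutions form a coset of a closed subgroup of a countable product of copies of $\mathbb F_2$. Given $\omega$, draw $R$ from the uniform (Haar) probability measure on this coset. Define
$$X_v=\Big((R_i(v))_{i<j_0},\ (\mathbf 1\{v\in\mathcal N_i\})_{i\le j_0}\Big).$$
The alphabet is finite. The construction commutes with translations, so $X$ is stationary.

**Step 2: separation at every level.** Let $A,B$ be finite sets at distance greater than $m=2S2^{j_0}$. Put $A_j=A$ for $j<j_0$. For $j\ge j_0$, let $A_j$ consist of the sites $u$ such that at least a fraction $1-4^{-d-1}$ of the cells of $Q_j(u)$ meet $A_{p(j)}$. Define $B_j$ in the same way. These sets are deterministic. We claim that
$$\operatorname{dist}(A_i,B_j)>S2^{\min(i,j)-1}\quad\text{whenever }|i-j|\le1.\tag{17}$$

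If $\min(i,j)<j_0$, this follows from the choice of $m$, because $A_{j_0}$ and $B_{j_0}$ lie within distance $S2^{j_0}$ of $A$ and $B$. Otherwise we use induction, and by symmetry we may assume $i\le j$.

Suppose that $u\in A_i$ and $u'\in B_j$ are within distance $S2^{i-1}$. Then $Q_i(u)$ and $Q_j(u')$ share a cube of side $S2^i$, which is at least a fraction $4^{-d}$ of each. Some site of this cube therefore lies both in a cell of $Q_i(u)$ meeting $A_{p(i)}$ and in a cell of $Q_j(u')$ meeting $B_{p(j)}$. Since $p(i)\le p(j)\le p(i)+1$,
$$\operatorname{dist}(A_{p(i)},B_{p(j)})\le24\cdot2^{p(i)}<S2^{p(i)-1}.$$
This contradicts the induction hypothesis and proves (17).

**Step 3: finite dependence.** We expand the Fourier coefficients of $R$ in terms of the equations (16). An *item* consists of:

* a level $j\ge j_0$ and a center $u\in\mathbb Z^d$;
* a nonzero vector $a\in\mathbb F_2^{k_j}$;
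* one marked site in each cell of $Q_j(u)$ that belongs to the support of $\Psi_{N_j}a$.

The item is *valid* if $u\in\mathcal N_j$ and its marked sites are the representatives of their cells. Its *form* is the linear function of the registers
$$\langle\Psi_{N_j}a,W\rangle+\langle a,(R_j(u),0,0)\rangle,$$
where $W$ is read at the marked sites, using the addresses of Step 1. Its *weight* is
$$\mathbf 1\{\text{valid}\}\,(-1)^{\langle a,(0,M_j(u),Y_j(u))\rangle}.$$
A *family* $\tau$ is a finite, possibly empty, set of items in which distinct items of the same level $j$ have centers at distance at least $2^j$. Let $w_\tau$ be the sum of their forms and $\chi_\tau$ the product of their weights.

The scalar equations in (16) are linearly independent. Indeed, in a nontrivial finite combination, the registers read by $W_j(u)$ at the lowest level $j$ present cannot cancel. By duality for compact groups, a character has nonzero mean on the solution coset exactly when its linear form is a finite combination of these equations, and it is then constant on the coset. So every linear form $w$ in finitely many registers satisfies
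$$\mathbb E\big[(-1)^{w(R)}\mid\omega\big]=\sum_{\tau:\,w_\tau=w}\chi_\tau,\tag{18}$$
with at most one nonzero term for each $\omega$.

Let $w$ and $w'$ involve only observed registers in $A$ and $B$, respectively, and suppose that $w_\tau=w+w'$. Consider a marked site $s$ of an item of level $j$. The register read there has a nonzero coefficient and occurs in the $W$-part of no other item. If $p(j)<j_0$, this forces $s\in A\cup B$. If $p(j)\ge j_0$, the coefficient must cancel, so $s$ is the center of an item of level $p(j)$.

Say that an item of level $j$ *belongs to $A$* if all its marked sites lie in $A_{p(j)}$. By Proposition 3, its center then lies in $A_j$. Define belonging to $B$ in the same way. We show by induction on $j$ that every item of $\tau$ belongs to $A$ or to $B$. By the preceding paragraph and the induction hypothesis, its marked sites lie in $A_{p(j)}\cup B_{p(j)}$. Marked sites in neighboring cells are within distance $16\cdot2^{p(j)}$, so (17) puts them in the same set. The support of $\Psi_{N_j}a$ is connected, so all the marked sites are in the same set.

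An item belonging to $A$ involves only registers $R_i(s)$ with $s\in A_i$, and $A_i\cap B_i=\varnothing$. Hence $\tau$ splits into families $\tau_1,\tau_2$ with $w_{\tau_1}=w$ and $w_{\tau_2}=w'$. Conversely, the same induction shows that all items of any family with form $w$ belong to $A$, and likewise for $w'$ and $B$. By (17), the union of two such families is a family. The splitting is therefore a bijection, and $\chi_\tau=\chi_{\tau_1}\chi_{\tau_2}$.

Let $f$ and $g$ be functions of the observed indicators on $A$ and $B$, respectively. At level $i$, the variable $f\chi_{\tau_1}$ depends on $\mathcal N_i$ and $Y_i$ only within distance $8\cdot2^i$ of $A_i\cup A_{i-1}$. The analogous statement holds for $g\chi_{\tau_2}$. By (17), these two regions are at distance greater than
$$S2^{i-2}-16\cdot2^i\ge K2^i.$$
The levels of $\omega$ are independent, so $f\chi_{\tau_1}$ and $g\chi_{\tau_2}$ are independent. The sums in (18) converge absolutely in $L^1$, and summing over $\tau_1,\tau_2$ gives
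$$\mathbb E\big[fg(-1)^{w(R)+w'(R)}\big]=\mathbb E\big[f(-1)^{w(R)}\big]\,\mathbb E\big[g(-1)^{w'(R)}\big].$$
Functions of these two forms span all functions of $X_A$ and of $X_B$. Thus $X$ is $m$-dependent.

**Step 4: decoding.** For $j\ge j_0$, the field within distance $2S2^j$ of $v$ determines whether $v\in\mathcal N_j$. If so, it also determines the right side of (16) at $(j,v)$.

We prove this by induction on $j$. Membership in $\mathcal N_{j_0}$ is observed. For $j>j_0$, membership is recorded in $M_{j-1}(u)$ for any $u\in\mathcal N_{j-1}$ within distance $2^j$ of $v$, and such a point exists. The vector $W_j(v)$ is determined by level $p(j)$ inside $Q_j(v)$. The radii needed are at most $2^j+S2^j$ and $S2^j+2S2^{p(j)}$, and both are at most $2S2^j$. The same decoding rule works for every solution of (16), whatever the values of the $Y_i(u)$.

**Step 5: an independent summand in the log-likelihood.** Fix $j\ge j_0$ and $T$ disjoint subcubes of $V$ of side $12S2^j$. Let $u_t$ be the point of $\mathcal N_j$ nearest to the center of the $t$-th subcube, with ties broken lexicographically. Put $\mathbf Y=(Y_j(u_t))_{t\le T}$. Given the random sets and the other $Y$-variables, its entries are independent with law $\mu_{\ell_j}$.

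Fix linear right inverses of the maps $\Psi_{N_i}^{\mathsf T}$. If we add a vector $\mathbf y$ to $\mathbf Y$, we can restore (16) at level $j$ by changing the registers $W_j(u_t)$ through the right inverse. This changes some right sides at level $p(j)$. We restore those equations in the same way, and continue until an observed level is reached. Denote the total change in $R$ by $\Theta(\mathbf y)$. It is supported within distance $2S2^j$ of the points $u_t$. It depends only on $\mathbf y$ and on the sets $\mathcal N_i$, $i\le j$, in those neighborhoods.

Let $\widetilde X$ be the observed field on $V$ obtained from $R+\Theta(\mathbf Y)$. Given $\omega$, this register array is uniform on the solutions of (16) with $\mathbf Y$ replaced by zero. Hence $\widetilde X$ is independent of $\mathbf Y$.

By Step 4, $X_V$ determines $\mathbf Y$, and each of $X_V$ and $\widetilde X$ determines the map $\Theta$. So $X_V$ and $(\widetilde X,\mathbf Y)$ determine each other, and
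$$I(V)=-\log P(\widetilde X)-\sum_{t=1}^T\log\mu_{\ell_j}(Y_j(u_t)),$$
with independent summands. Condition on the first summand, and require all the signs in (15) to agree with the sign of its deviation from its mean, counting zero as positive. This gives
$$\mathbb P\big(|I(V)-H(V)|\ge T\ell_j/6\big)\ge2^{-T},\qquad\ell_j\ge\tfrac12(2^j/j)^{d-1}.\tag{19}$$

For (i), take $T=1$ and the largest $j$ with $12S2^j\le N$.

For (ii), take $T=\lfloor N/(12S2^j)\rfloor^d$. When $N\ge12S2^j$, we have $T\ell_j/6\ge c'n2^{-j}j^{1-d}$ for a constant $c'>0$. Choose the largest $j$ with $c'2^{-j}j^{1-d}\ge\epsilon$. For small $\epsilon$ this gives $j\ge j_0$ and $2^{-j}\le C\epsilon\log^{d-1}(1/\epsilon)$. Since $T\le n2^{-jd}$, statement (ii) follows from (19). ∎

*Remark.* Theorem 3 matches the powers of $N$ and $\epsilon$ in Theorem 1 exactly. We do not claim that the logarithmic factors in the stationary example of Theorem 4 are the best possible.
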